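# Kernel Q-Learning Provably Converges Under Smooth Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many control problems have continuous states and smooth dynamics with little or no noise. We study Q-learning on such problems in its original form: one off-policy sample per step, a kernel that spreads each update over nearby states, and no target network, projection or regularization. We prove that if (i) optimal trajectories rarely visit states where two actions tie, and (ii) the bandwidth of a Matérn kernel is below a threshold independent of the desired accuracy, then Q-learning converges uniformly to the optimal action-value function with high probability. The discount factor and the continuous positive sampling density are arbitrary, and the dynamics may be deterministic. Condition (i) holds for almost every reward when there are only countably many periodic states. It is unnecessary for soft Q-learning and off-policy TD learning, but without it Q-learning can be unstable at every bandwidth. The proof approximates the kernel smoother locally by a convolution. Although one smoothing step expands the maximum norm, $n$ steps along a differentiable trajectory expand it only polynomially in $n$, which the discount absorbs.

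## 1 Introduction

Q-learning converges when its values are stored in a table [3]. When they are stored in a function approximator and the data are off-policy, it can diverge [4], and bootstrapped value estimates fail even on simple deterministic control tasks [5]. This combination of approximation, bootstrapping and off-policy data is known as the deadly triad [15]. Nevertheless, representations that generalize only locally have long been observed to behave well [8, 16, 23].

Explaining this has remained open. For the unmodified algorithm with a rich, overlapping representation, published guarantees restrict the discount factor. Sirignano and Spiliopoulos [22], for instance, prove convergence of kernel Q-learning dynamics for $\gamma<2/(1+|\mathcal A|)$. They identify the off-diagonal entries of the kernel as the obstacle to reaching all $\gamma<1$.

We ask whether a fixed local kernel makes off-policy Q-learning converge for an arbitrary discount factor, *without help from noise in the dynamics*. We answer this for Matérn kernels on a torus and continuously differentiable dynamics. For smooth backups the answer is always yes. For the hard maximum it depends on how often optimal trajectories meet ties: it is yes when ties are rare, and can be no when they recur.

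On a bounded time interval, a narrow kernel imitates a table. The difficulty is that training with a fixed kernel resolves ever finer spatial scales, and at those scales kernel regression overshoots by a factor that does not improve with the bandwidth. Deterministic dynamics do not average this overshoot away. They can also concentrate mass on null sets, which defeats estimates in $L^2$. Our main technical result shows that differentiability prevents the overshoot from compounding exponentially.

### 1.1 Related Work

**Convergence of off-policy bootstrapping.** One line of work uses approximators that are nonexpansive in the maximum norm, or close enough for a single discounted step to contract [6, 9, 11, 14]. A recent example, which converges to a kernel-smoothed fixed point, is [29]. A second line assumes that the sampling covariance of the features dominates $\gamma^2$ times their covariance under every greedy policy [13, 17, 21, 24]. For a dense function class this forces $\gamma^2\le 1/|\mathcal A|$, as one sees by testing a function supported on the least frequent action. Boundedness of linear Q-learning is known under a particular softmax behavior policy [26, 27]. Other results add target networks, truncation or regularization [20, 25, 28]. We know of no earlier theorem giving convergence to $Q^\star$ for the unmodified algorithm with a fixed universal kernel, an arbitrary discount factor and deterministic continuous dynamics.

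**Localization and stability in the maximum norm.** We use two techniques from the analysis of supervised learning on curves. One compares a sharply localized kernel operator with a convolution [19]. The other deduces decay of the error from an approximate preimage of the target under that operator [18, 19]. Polynomial maximum-norm bounds for powers of an $L^2$-stable multiplier are classical for difference schemes [1, 2], and Lemma D.2 adapts that argument to arbitrary linear changes of variable. Lemma C.2 is a form of Hölder maximal regularity [7, Chapter 4]. Counting ties along trajectories resembles the multiplicity entropy of piecewise affine maps [10]. Our genericity proof follows the convexity idea of Bernard and Contreras [12].

## 2 Problem Formulation

**Notation.** States lie in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the action set $\mathcal A$ is finite, and $Z=\mathbb T^d\times\mathcal A$. We write $\|\cdot\|$ for the maximum norm and its operator norm. Functions on the torus are identified with periodic functions on $\mathbb R^d$, and $\hat g(\xi)=\int g(y)e^{-2\pi i\langle y,\xi\rangle}dy$.

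### 2.1 The Smooth Control Problem

Action $a$ in state $x$ leads to $T_{a,\omega}(x)$, where $\omega$ is fresh noise with an arbitrary law, possibly a point mass. The maps are measurable in $\omega$ and $C^1$ in $x$, with derivatives bounded by a constant $L$. They need not be invertible. Put $P_av(x)=\mathbb E\,v(T_{a,\omega}(x))$. The mean reward $r\in C(Z)$ and the discount factor $\gamma\in(0,1)$ are arbitrary.

A *backup* $\Psi(x,q)$ turns action values $q\in\mathbb R^{\mathcal A}$ into a state value. Q-learning uses the *hard backup* $\max_aq_a$, with $|\mathcal A|\ge2$. We call a continuous backup *smooth* if $\nabla_q\Psi$ is jointly continuous and is always a probability vector. Examples are log-sum-exp at any temperature (soft Q-learning) and averaging under a continuous target policy (off-policy TD learning). The Bellman operator

$$\mathcal BQ(x,a)=r(x,a)+\gamma P_a\big[y\mapsto\Psi(y,Q(y,\cdot))\big](x)$$

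is a $\gamma$-contraction on $C(Z)$. Its fixed point is $Q^\star$, and $V^\star(x)=\Psi(x,Q^\star(x,\cdot))$.

Fix $\beta>d$. The periodic Matérn kernel of bandwidth $h$ is

$$k_h(x)=\sum_{\xi\in\mathbb Z^d}\frac{e^{2\pi i\langle\xi,x\rangle}}{\lambda(h\xi)},\qquad \lambda(\xi)=(1+|\xi|^2)^{\beta/2}.$$

The case $\beta=d+1$ is the Laplace kernel. Convolution with $k_h$ is denoted by $K$. It has norm one and tends strongly to the identity on $C(\mathbb T^d)$ as $h\to0$.

The data $(x_j,a_j,r_j,x_j')$ are i.i.d. The pair $(x_j,a_j)$ has a continuous density $\rho$ with $0<\rho_-\le\rho\le\rho_+$, the reward $r_j$ is bounded with conditional mean $r(x_j,a_j)$, and $x_j'$ is the next state. Starting from $Q_0=0$, the algorithm performs the semi-gradient update

$$Q_{j+1}(x,a)=Q_j(x,a)+\eta_j\big[r_j+\gamma\Psi(x_j',Q_j(x_j',\cdot))-Q_j(x_j,a_j)\big]\,k_h(x-x_j)\,\mathbf 1_{a=a_j}.\tag{2.1}$$

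Its mean dynamics are

$$\dot Q=A(\mathcal BQ-Q),\qquad (Au)(\cdot,a)=K[\rho(\cdot,a)u(\cdot,a)].\tag{2.2}$$

By variation of constants, the error $\zeta=Q-Q^\star$ satisfies

$$\zeta=f+\mathcal H\big[\mathcal B(Q^\star+\zeta)-Q^\star\big],\qquad \mathcal Hu(t)=\int_0^tAe^{-(t-s)A}u(s)\,ds,\tag{2.3}$$

with $f(t)=e^{-tA}\zeta(0)$. This $f$ is the error that kernel regression would make if it were given the labels $Q^\star$. Sampling noise only changes $f$, so we seek to bound $\zeta$ by $f$.

A *profile* is a positive nonincreasing function $\psi$ on $(0,\infty)$ such that $t^{1/\beta}\psi(t)$ is nondecreasing. For a signal $u$ on $[0,\tau]$, let $\|u\|_\psi$ be the least $N$ such that

$$\|u(t)\|\le N\psi(t),\qquad \|u(t)-u(s)\|\le N\psi(s)(1-s/t)^{1/4}\qquad(0<s<t\le\tau).$$

For a function-valued signal, this is the supremum of the norms of its scalar signals at individual points.

**Gain Problem.** *Find conditions under which every small solution of (2.3) satisfies $\|\zeta\|_\psi\le\Gamma\|f\|_\psi$, with constants independent of $h$, $\tau$ and $\psi$.*

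### 2.2 Key Dynamical Properties

The following notions concern the hard backup.

**Tie rate.** Action $a$ is optimal at $x$ if its gap $\Delta_a(x)=V^\star(x)-Q^\star(x,a)$ vanishes. A *tie* is a state with at least two optimal actions, and an *optimal policy* is one that plays only optimal actions. Let $D_n$ be the least integer such that, from every initial state and under every optimal policy, almost surely at most $D_n$ of the first $n$ states are ties, counting repetitions. The *tie rate* is

$$\vartheta=\inf_{n\ge1}D_n/n.$$

Ties occur wherever the optimal action switches, so it would be too restrictive to exclude them. The tie rate only measures how often a trajectory lands exactly on one.

**Periodic states.** A state is *periodic* if some nonempty finite sequence of actions returns to it exactly, with positive probability. If the transition laws have no atoms, no state is periodic. For deterministic dynamics, the periodic states are countable whenever the fixed points of each composition of the maps are isolated.

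**Hölder exponent.** Let $\alpha\in(0,1]$ satisfy $\gamma L^\alpha<1$. The $\alpha$-Hölder seminorm obeys $[\mathcal BQ]_\alpha\le[r]_\alpha+\gamma L^\alpha[Q]_\alpha$, so

$$[V^\star]_\alpha\le[Q^\star]_\alpha\le[r]_\alpha/(1-\gamma L^\alpha).\tag{2.4}$$

## 3 Main Results

Our first theorem solves the gain problem.

**Theorem 3.1 (Bounded Gain).** *There is $c>0$, depending only on $d,\beta,\rho_-,\rho_+$, with the following property. Suppose that the backup is smooth, or that it is hard and*

$$\vartheta\le\frac{c\,(1-\gamma)}{\log(2/(1-\gamma))}.\tag{3.1}$$

*Then there are $\delta\in(0,1]$, $\Gamma\ge1$ and $h_1>0$ such that, for all $h\le h_1$, all $\tau<\infty$ and all profiles $\psi$, every Lipschitz solution $\zeta:[0,\tau]\to C(Z)$ of (2.3) with $\sup_t\|\zeta(t)\|\le\delta$ satisfies $\|\zeta\|_\psi\le\Gamma\|f\|_\psi$.*

The neighborhood in this theorem does not shrink with $h$. A narrow kernel therefore follows the tabular dynamics long enough to enter it, which gives an end-to-end guarantee.

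**Theorem 3.2 (Convergence).** *Under the hypotheses of Theorem 3.1, there is $h_0>0$ such that the following hold for every fixed $h\le h_0$.*

*(a) $Q^\star$ is a Lyapunov stable equilibrium of (2.2), and the solution started at zero converges uniformly to it. If $Q^\star$ is $\alpha$-Hölder with $0<\alpha\le1$, then $\|Q(t)-Q^\star\|=O(t^{-\alpha/\beta})$.*

*(b) There is $C_h$ such that, for all positive nonincreasing step sizes with $\sum_j\eta_j=\infty$, the iterates (2.1) satisfy*

$$\mathbb P\big(\|Q_j-Q^\star\|\to0\big)\ge1-C_h\sum_j\eta_j^2.$$

The limit is exactly $Q^\star$, although the bandwidth is fixed. No relation between the sampling density and the dynamics or the optimal policy is assumed.

The next theorem shows that an arbitrarily small smooth perturbation of the reward enforces (3.1). Let $(\varphi_i)$ enumerate the real Fourier basis functions multiplied by indicators of actions. Choose any $\epsilon_i>0$ with $\sum_i\epsilon_i\|\varphi_i\|_{C^1}<\infty$.

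**Theorem 3.3 (Ties Are Rare).** *Suppose that the periodic states are countable, $r_0$ is Lipschitz, and $\alpha\in(0,1]$ satisfies $\gamma L^\alpha<1$. Let $r=r_0+\sum_i\theta_i\varphi_i$, with the $\theta_i$ independent and uniform on $[-\epsilon_i,\epsilon_i]$. Almost surely, $D_n\le d/\alpha$ for all $n$. In particular $\vartheta=0$, and Theorem 3.2 applies to Q-learning.*

Finally, some condition on ties is needed.

**Theorem 3.4 (Recurrent Ties Destabilize).** *Let $\beta>\max\{d,2\}$. For every $\gamma$ sufficiently close to one, there is a deterministic problem with three actions, $C^\infty$ dynamics and rewards, and uniform sampling, for which $Q^\star$ is an unstable equilibrium of (2.2) with the hard backup at every bandwidth $h>0$.*

## 4 Proof Sketch

We outline the proof of Theorem 3.1. Complete proofs of all four theorems are in the appendices.

### 4.1 The Role of Smoothness: Overshoot Does Not Compound

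The Laplace transform turns $\mathcal H$ into $H(z)=A(z+A)^{-1}$, a kernel ridge smoother with complex ridge $z$. Iterating (2.3) produces products in which $H(z)$ alternates with composition by the dynamics. Bounding each factor separately gives $(C\gamma)^n$, which is useless for $\gamma$ near one.

For small $h$, each smoother acts on a region where $\rho$ is nearly constant and the dynamics are nearly linear. There the whole product is close to a single convolution, with multiplier

$$\prod_{j=1}^n\hat g_j(B_j^\top\xi).$$

The $B_j$ are products of Jacobians, and $|\hat g_j|\le1$ when $\operatorname{Re}z\ge0$. These matrices may be singular or exponentially large. A change of coordinates achieving $\sum_jB_jB_j^\top=I$ removes all dependence on them, and gives a maximum-norm bound that is polynomial in $n$.

### 4.2 Passing Through the Maximum

The hard backup is nonlinear, so we must return to the time domain. The norm $\|\cdot\|_\psi$ suits both operations. Bounds on the Laplace transform imply bounds in this norm. Also, at each state the backup is a time-independent Lipschitz map, so it preserves Hölder continuity in time.

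Near $Q^\star$, the backup is linear away from ties. A stretch of $n$ steps without ties therefore has gain $\gamma^n\operatorname{poly}(n)$, and summing over $n$ gives a constant $\Lambda$ that is polynomial in $1/(1-\gamma)$. At a near tie we take norms and restart, losing a factor of order $\Lambda$. Condition (3.1) lets the discount pay for these losses. We record this accounting in a continuous weight on the state space.

## 5 Discussion

**A role for differentiability.** The usual explanations of stability ask each update to be nonexpansive, either in the maximum norm or in a norm weighted by the data. Our results show that neither is needed. Stability can come from cancellation over many steps, which differentiable dynamics preserve. Theorem 3.4 shows that a recurrent tie can destroy this cancellation. On that same problem, soft Q-learning converges at every positive temperature once the bandwidth is small enough.

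**Toward practical agents.** Our threshold $h_0$ depends on the problem and is not explicit, because it comes from compactness. We assume independent samples on a torus, and the stochastic guarantee holds with high probability rather than almost surely. The proof uses translation invariance and polynomial spectral decay, so it does not cover Gaussian kernels, tile coding or finite neural networks. Extending it to these representations, and finding the largest tie rate compatible with stability, remain open.

## A Key Definitions

Constants $C,C_0,C_1$ depend only on $d,\beta,\rho_-,\rho_+$. Constants $C_h$ may depend on the whole problem and on $h$, but not on the step sizes. Spaces are complexified when needed. Let

$$\Sigma_n=\{z\ne0:|\arg z|\le\pi/2+1/(2n)\}.$$

**Responses.** The block $A_a=K\rho(\cdot,a)$ is compact on $C(\mathbb T^d)$, and is self-adjoint and nonnegative on $L^2(\rho(\cdot,a))$. Its spectrum therefore lies in $[0,\|A\|]$. Hence $H(z)=A(z+A)^{-1}$, with blocks $H_a(z)$, is holomorphic off $[-\|A\|,0]$ and vanishes at infinity.

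A *response* is a composition of one or more copies of $\mathcal H$ with time-independent bounded operators. It has the form $u\mapsto\int_0^tS'(t-s)u(s)\,ds$ with $S(0)=0$. Its *transfer function*, the Laplace transform of $S'$, is obtained by replacing each $\mathcal H$ with $H(z)$.

**Frozen kernels.** For $z\in\Sigma_1$ and $c\in[\rho_-,\rho_+]$, define

$$\ell(z)=\min\{1,|z|\}^{1/\beta},\qquad \hat g_{z,c}(\xi)=\frac1{1+z\lambda(\xi/\ell(z))/c}.$$

Lemma D.1 shows that $g_{z,c}\in L^1(\mathbb R^d)$. Let $\mathcal G_n$ be the $L^1$ closure of these kernels over $z\in\Sigma_n$ and $c\in[\rho_-,\rho_+]$. Comparing Fourier coefficients gives

$$G_{z,c}u(x):=\int g_{z,c}(y)\,u(x-h\ell(z)y)\,dy=cK(z+cK)^{-1}u(x).$$

If $v=H_a(z)u$, then $zv=K[\rho(\cdot,a)(u-v)]$. Adding $cKv$ to both sides yields, for every $c$,

$$v=G_{z,c}\big[u+(\rho(\cdot,a)/c-1)(u-v)\big].\tag{A.1}$$

## B Proof of Convergence

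We deduce Theorem 3.2 from Theorem 3.1 by treating the algorithm as a perturbation of its mean dynamics. Write $b(Q)=A(\mathcal BQ-Q)$.

**Lemma B.1.** *Under the hypotheses of Theorem 3.1, there are $h_0,\epsilon_0>0$ such that the following holds for $h\le h_0$. Let $M:[0,\infty)\to C(Z)$ be locally Lipschitz, with $M(0)=0$ and*

$$\|M(t)-M(s)\|\le\phi(s)(1-s/t)^{1/4}\qquad(0\le s<t),\tag{B.1}$$

*where $\phi\le\epsilon_0$ is nonincreasing and tends to zero. Suppose that $Q(t)=\int_0^tb(Q(s))\,ds+M(t)$ on $[0,\tau]$ or on $[0,\infty)$. Then $\|Q(t)-Q^\star\|\le\|Q^\star\|+1$ on that interval, and in the second case $Q(t)\to Q^\star$.*

**Proof.** *Regression.* For the response $\mathcal H$ we have $S(t)=I-e^{-tA}$. Lemmas D.3 and C.2 give, for small $h$ and some $C_1\ge1$,

$$\|u-\mathcal Hu\|_\psi\le C_1\|u\|_\psi,\qquad \|e^{-tA}\|+t\|Ae^{-tA}\|\le C_1.\tag{B.2}$$

The range of $A$ contains all trigonometric polynomials, so it is dense. Thus $e^{-tA}F\to0$ for every $F\in C(Z)$. Moreover, if $\|e^{-tA}F\|\le\psi(t)$ for all $t$, then

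$$\|Ae^{-tA}F\|\le2C_1\psi(t/2)/t\le4C_1\psi(t)/t,$$

and hence the signal $e^{-tA}F$ has $\psi$-norm at most $C$.

*Entering the neighborhood.* Let $\dot q=\rho(\mathcal Bq-q)$ with $q(0)=0$. An Euler step of length $s\le1/\rho_+$ contracts the distance to $Q^\star$ by the factor $1-s\rho_-(1-\gamma)$. Therefore

$$\|q(t)-Q^\star\|\le e^{-\rho_-(1-\gamma)t}\|Q^\star\|.$$

Put $\delta'=\delta/(4C_1\Gamma)$, and fix $t_0$ with $\|q(t_0)-Q^\star\|\le\delta'/2$. We have

$$Q(t)-q(t)=\int_0^t\big(b(Q)-b(q)\big)\,ds+(K-I)q(t)+M(t).$$

Grönwall's inequality gives

$$\sup_{t\le t_0}\|Q(t)-q(t)\|\le e^{2\rho_+t_0}\Big(\epsilon_0+\sup_{t\le t_0}\|(K-I)q(t)\|\Big).$$

Since $q([0,t_0])$ is compact in $C(Z)$, we can choose $\epsilon_0\le\delta'$ and $h_0\le h_1$ so that this is at most $\delta'/2$. This proves the claimed bound up to time $t_0$, and gives $\|Q(t_0)-Q^\star\|\le\delta'$.

*Staying there.* Set $\zeta(t)=Q(t_0+t)-Q^\star$ and $F(t)=\zeta(0)+M(t_0+t)-M(t_0)$. Variation of constants, applied to $\zeta-F$, gives (2.3) with $f=F-\mathcal HF$. For the profile $\psi\equiv1$ we have $\|F\|_\psi\le\|\zeta(0)\|+\phi(0)$. As long as $\|\zeta\|\le\delta$, Theorem 3.1 gives

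$$\|\zeta(t)\|\le C_1\Gamma\big(\|\zeta(0)\|+\phi(0)\big)\le\delta/2.\tag{B.3}$$

By continuity, (B.3) holds on the whole interval.

*Decay.* By (B.1), $F$ has a limit $F_\infty$, and $\|F-F_\infty\|_\psi\le1$ for every profile $\psi\ge\phi$. Also

$$f=e^{-tA}F_\infty+(I-\mathcal H)(F-F_\infty).$$

Theorem 3.1 therefore gives

$$\|\zeta(t)\|\le C\Gamma\psi(t)\quad\text{for every profile }\psi\ge\phi_1,\qquad \phi_1(t)=\phi(t)+\|e^{-tA}F_\infty\|.\tag{B.4}$$

The function $\phi_1$ is bounded and tends to zero. Unless it vanishes identically, in which case any profile will do,

$$\psi(t)=\sup_{s>0}\phi_1(s)\min\{1,(s/t)^{1/\beta}\}$$

is a profile that dominates $\phi_1$ and tends to zero. ∎

**Proof of Theorem 3.2.** (a) Convergence is Lemma B.1 with $M=0$. The argument for (B.3) applies to any initial error of norm at most $\delta'$, which gives stability.

For the rate, take a Littlewood–Paley decomposition $Q^\star=\sum_{j\ge0}F_j$, with $\|F_j\|\le C_h2^{-j\alpha}$. Bernstein's inequality gives $\|K^{-1}F_j\|\le C_h2^{j(\beta-\alpha)}$. Since $F_j=A[\rho^{-1}K^{-1}F_j]$, (B.2) yields

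$$\|e^{-tA}Q^\star\|\le C_h\sum_j2^{-j\alpha}\min\{1,2^{j\beta}/t\}\le C_ht^{-\alpha/\beta}.$$

Here $F_\infty=Q(t_0)-Q^\star$, and $Q(t_0)$ lies in the range of $A$. Thus (B.4) applies with $\psi(t)=C_ht^{-\alpha/\beta}$.

(b) We may assume $\sum_j\eta_j^2\le1$. Put $t_j=\sum_{i<j}\eta_i$, and interpolate $Q(t_j)=Q_j$ linearly. Let $\eta(t)=\eta_j$ on $[t_j,t_{j+1})$, and let $\varsigma(t)=\int_t^\infty\eta(s)\,ds$, so that $\varsigma(0)=\sum_j\eta_j^2$.

Write $Q_{j+1}=Q_j+\eta_j(b(Q_j)+N_j)$, where the $N_j$ are martingale differences. Let $J$ be the first index with $\|Q_J-Q^\star\|>\|Q^\star\|+1$, and define

$$M(t)=\sum_{j<J}\int_{[t_j,t_{j+1}]\cap[0,t]}\big(N_j+b(Q_j)-b(Q(s))\big)\,ds.$$

The integral equation of Lemma B.1 holds up to time $t_J$.

Let $\mathcal K$ be the reproducing kernel Hilbert space of $k_h(x-x')\mathbf 1_{a=a'}$. We have $\|u\|\le C_h\|u\|_{\mathcal K}$ and $\|Au\|_{\mathcal K}\le C_h\|u\|$. For $j<J$ and $s\in[t_j,t_{j+1}]$, it follows that

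$$\|N_j\|_{\mathcal K}\le C_h,\qquad \|b(Q_j)-b(Q(s))\|_{\mathcal K}\le C_h\eta_j.$$

The squared coefficients of the $N_j$ in $M(t)-M(s)$ sum to at most $\varsigma(s)-\varsigma(t)\le1$. Burkholder's inequality in Hilbert space gives

$$\mathbb E\|M(t)-M(s)\|_{\mathcal K}^8\le C_h(\varsigma(s)-\varsigma(t))^4.$$

Kolmogorov's continuity criterion, with $\varsigma$ as the time variable, provides a random $Y$ with $\mathbb EY^8\le C_h$ and

$$\|M(t)-M(s)\|\le Y(\varsigma(s)-\varsigma(t))^{1/4}\qquad\text{for all }s<t.$$

Next, $\varsigma(s)-\varsigma(t)\le4\varsigma(s/2)(1-s/t)$. This is immediate for $t>2s$, and for $t\le2s$ it follows from $\eta(s)\le2\varsigma(s/2)/s$. Hence (B.1) holds with $\phi(s)=2Y\varsigma(s/2)^{1/4}$.

By Markov's inequality, $\phi(0)\le\epsilon_0$ with probability at least $1-C_h\varsigma(0)$. On this event Lemma B.1 rules out $J<\infty$, and then gives $Q_j\to Q^\star$. ∎

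## C Proof for the Gain Problem

**Proof Sketch and Organization.** Lemma C.1 bounds the transfer function of $n$ linear backups, and Lemma C.2 converts that bound to the time domain. Lemma C.3 splits the backup into a linear part and a remainder that is small in a weighted norm. We first combine them.

For continuous functions $\pi_a\ge0$, write $\pi u=\sum_a\pi_au(\cdot,a)$ and $(Pv)(\cdot,a)=P_av$. Define the response

$$\mathcal W_n=(\mathcal HP\pi)^{n-1}\mathcal HP,$$

with transfer function $W_n(z)$. A continuous weight $w\ge1$ on $\mathbb T^d$ is *admissible* for $\pi$ if

$$\sum_a\pi_aP_aw\le\gamma^{-1/2}w.\tag{C.1}$$

**Proof of Theorem 3.1.** For signals $u$ on $Z$ and $v$ on $\mathbb T^d$, put

$$|u|_w=\sup_{x,a}\frac{\|u(\cdot,x,a)\|_\psi}{P_aw(x)},\qquad |v|_w=\sup_x\frac{\|v(\cdot,x)\|_\psi}{w(x)}.$$

Admissibility gives $|\pi u|_w\le\gamma^{-1/2}|u|_w$. Apply Lemma C.2 to the scalar-valued response $v\mapsto\mathcal W_n[wv](\cdot,x,a)$, using Lemma C.1. For each admissible pair $(\pi,w)$ and each $n$, this gives

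$$|\mathcal W_nv|_w\le C_0n^{2d+2}\gamma^{-(n-1)/2}|v|_w\tag{C.2}$$

for all sufficiently small $h$. The constant $C_0$ does not depend on $\pi$ or $w$, so we may define, before choosing them,

$$\Lambda=1+C_0\sum_{n\ge1}n^{2d+2}\gamma^{n/2}\le C(1-\gamma)^{-2d-3}.$$

Since $\log(1/\gamma)\ge1-\gamma$, condition (3.1) with $c$ small implies (C.4) below. Take $\pi,w,\delta$ and the remainder $R$ from Lemma C.3. Fix $n$ with $C_0n^{2d+2}\gamma^{n/2}\le1/4$, and choose $h_1$ so that (C.2) holds for all indices up to $n$ when $h\le h_1$.

Equation (2.3) reads $\zeta=f+\gamma\mathcal W_1[\pi\zeta+R(\zeta)]$. Repeated substitution in the linear term gives

$$\zeta=f+\sum_{j=1}^{n-1}\gamma^j\mathcal W_j\pi f+\sum_{j=1}^{n}\gamma^j\mathcal W_jR(\zeta)+\gamma^n\mathcal W_n\pi\zeta.$$

The map $R_x$ does not depend on time and vanishes at zero. Hence (C.5), applied to both values and increments, gives $|R(\zeta)|_w\le|\zeta|_w/(4\Lambda)$. Consequently

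$$|\zeta|_w\le\Lambda|f|_w+\tfrac14|\zeta|_w+\tfrac14|\zeta|_w.$$

The left side is finite because $\zeta$ is Lipschitz on a bounded interval. The theorem follows with $\Gamma=2\Lambda\max w$. ∎

**Lemma C.1.** *Fix an admissible pair $(\pi,w)$ and $n\ge1$. For all sufficiently small $h$, all $z\in\Sigma_n$, all $(x,a)\in Z$ and all $\|v\|\le1$,*

$$|W_n(z)[wv](x,a)|\le Cn^{2d}\gamma^{-(n-1)/2}P_aw(x).$$

**Proof.** Expand $W_n(z)[wv](\cdot,a)$ as a sum over actions $a_2,\dots,a_n$, with $a_1=a$, and an expectation over independent $\omega_1,\dots,\omega_n$. Each term is an operator as in Lemma D.4, with $T_j=T_{a_j,\omega_j}$, $m_j=\pi_{a_{j+1}}$ for $j<n$, and $m_n=w$. These terms are uniformly bounded by Lemma D.3.

Take any sequences $h^i\to0$, $z^i\in\Sigma_n$, $x^i\to x$ and $\|v^i\|\le1$. Lemma D.4 and the reverse Fatou lemma give

$$\limsup_i|W_n(z^i)[wv^i](x^i,a)|\le Cn^{2d}\,P_a(\pi P)^{n-1}w(x)\le Cn^{2d}\gamma^{-(n-1)/2}P_aw(x).$$

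The space $Z$ is compact, and $P_aw$ is continuous and positive. So the claim holds with $C$ doubled, since otherwise a sequence of violations would contradict this display. ∎

**Lemma C.2.** *If the transfer function $W$ of a response $\mathcal W$ satisfies $\|W(z)\|\le B$ on $\Sigma_n$, then*

$$\|S^{(j)}(t)\|\le Cn^2Bt^{-j}\quad(j=0,1,2),\qquad \|\mathcal Wu\|_\psi\le Cn^2B\|u\|_\psi.\tag{C.3}$$

**Proof.** Laplace inversion gives $S^{(j)}(t)=\frac1{2\pi i}\int e^{zt}z^{j-1}W(z)\,dz$. Take the contour formed by the arc $\Sigma_n\cap\{|z|=1/t\}$ and the two boundary rays beyond it. On the rays, $|e^{zt}|\le e^{-t|z|/(4n)}$. This proves the first bound.

For the second, normalize so that $\|S^{(j)}(t)\|\le t^{-j}$ and $\|u\|_\psi\le1$. Put $v=\mathcal Wu$. We will use $\psi(\sigma)\le(t/\sigma)^{1/\beta}\psi(t)$ for $\sigma\le t$, and $\beta>1$. From

$$v(t)=S(t)u(t)+\int_0^tS'(t-\sigma)(u(\sigma)-u(t))\,d\sigma$$

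we obtain

$$\|v(t)\|\le\psi(t)+t^{-1/4}\int_0^t\frac{\psi(\sigma)\,d\sigma}{(t-\sigma)^{3/4}}\le C\psi(t).$$

This also gives the increment bound when $s\le t/2$. For $t/2<s<t$, write

$$\begin{aligned}v(t)-v(s)={}&(S(t)-S(s))u(s)+S(t-s)(u(t)-u(s))\\&+\int_s^tS'(t-\sigma)(u(\sigma)-u(t))\,d\sigma\\&+\int_0^s\big(S'(t-\sigma)-S'(s-\sigma)\big)(u(\sigma)-u(s))\,d\sigma.\end{aligned}$$

The first term is at most $\psi(s)(t-s)/s$. The next two total at most $5\psi(s)(1-s/t)^{1/4}$. By the bound on $S''$, the last is at most

$$s^{-1/4}\int_0^s\frac{(t-s)\,\psi(\sigma)\,d\sigma}{(s-\sigma)^{3/4}(t-\sigma)}\le C\psi(s)\Big[\frac{t-s}{s}+\Big(\frac{t-s}{s}\Big)^{1/4}\Big],$$

where we split the integral at $s/2$. Each term is thus at most $C\psi(s)(1-s/t)^{1/4}$. ∎

**Lemma C.3.** *Let $\Lambda\ge1$. Suppose that the backup is smooth, or that it is hard and*

$$\vartheta<\frac{\log(1/\gamma)}{\log(1/\gamma)+2\log(4\Lambda)}.\tag{C.4}$$

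*Then there are an admissible pair $(\pi,w)$ and $\delta\in(0,1]$ such that the remainder*

$$R_x(u)=\Psi(x,Q^\star(x,\cdot)+u)-V^\star(x)-\sum_a\pi_a(x)u_a$$

*satisfies, for all $x$ and all $u,u'\in[-\delta,\delta]^{\mathcal A}$,*

$$|R_x(u)-R_x(u')|\le\frac{w(x)}{4\Lambda}\max_a\frac{|u_a-u_a'|}{P_aw(x)}.\tag{C.5}$$

**Proof.** For a smooth backup, take $w=1$ and $\pi(x)=\nabla_q\Psi(x,Q^\star(x,\cdot))$. Uniform continuity of the gradient on compact sets gives (C.5) for small $\delta$.

For the hard backup, let $\Delta^{(2)}(x)$ be the second smallest gap at $x$. It is continuous and vanishes exactly at ties. Put $\Lambda_1=4\Lambda\gamma^{-1/2}$. By (C.4), there is $n$ with $\gamma^{n/2}\Lambda_1^{D_n}<1$.

Let $\chi_\epsilon(s)=\min\{1,(2-s/\epsilon)_+\}$, which decreases to $\chi_0=\mathbf 1_{\{0\}}$ on $[0,\infty)$ as $\epsilon\downarrow0$. On nonnegative functions, define the monotone subadditive operator

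$$\mathcal C_\epsilon v=\gamma^{1/2}\Lambda_1^{\chi_\epsilon(\Delta^{(2)})}\max_a\chi_\epsilon(\Delta_a)P_av.$$

By dynamic programming, $\mathcal C_0^n1(x)$ is the maximum over optimal policies of $\gamma^{n/2}\,\mathbb E\Lambda_1^{N}$, where $N$ counts ties among the first $n$ states. It is therefore less than one everywhere. The continuous functions $\mathcal C_\epsilon^n1$ decrease to it pointwise. By compactness, $\mathcal C_\epsilon^n1<1$ everywhere for some $\epsilon\in(0,1]$.

Set $w=\sum_{j=0}^{n-1}\mathcal C_\epsilon^j1$. Then $w\ge1$ is continuous and $\mathcal C_\epsilon w\le w$. In particular,

$$P_aw\le\gamma^{-1/2}w\ \text{ where }\Delta_a\le\epsilon,\qquad P_aw\le\frac{w}{4\Lambda}\ \text{ where }\max\{\Delta_a,\Delta^{(2)}\}\le\epsilon.\tag{C.6}$$

Take $\delta=\epsilon/4$, $\chi=\chi_{\epsilon/2}(\Delta^{(2)})$ and $\pi_a=(1-\chi)\mathbf 1_{\Delta_a=0}$. Where $\chi<1$ we have $\Delta^{(2)}>2\delta$, so the optimal action is unique and locally constant. Thus $\pi_a$ is continuous, and (C.6) gives (C.1).

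At such states, a perturbation of size $\delta$ does not change the maximizing action. At every state, actions with gap above $2\delta$ cannot attain the maximum. Hence

$$R_x(u)=\chi(x)\max_{a:\,\Delta_a(x)\le2\delta}\big(u_a-\Delta_a(x)\big).$$

Where $\chi>0$ we have $\Delta^{(2)}<\epsilon$, so the second part of (C.6) gives (C.5). ∎

## D Bounds for the Kernel Smoother

We first treat the frozen kernels, and then pass to variable density and nonlinear dynamics. We use the following consequence of Cauchy–Schwarz and Plancherel, in which $H^d$ is the Sobolev space:

$$\|g\|_{L^1}\le C\|(1+|y|)^dg\|_{L^2}\le C\|\hat g\|_{H^d}.\tag{D.1}$$

**Lemma D.1.** *For $z\in\Sigma_n$, $c\in[\rho_-,\rho_+]$ and multi-indices $|\nu|\le d$,*

$$|\hat g_{z,c}(\xi)|\le\sec\tfrac1{2n},\qquad |\partial^\nu\hat g_{z,c}(\xi)|\le C(1+|\xi|)^{-\beta}.\tag{D.2}$$

*The sets $\mathcal G_n$ are compact in $L^1$.*

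**Proof.** Write $\hat g_{z,c}=1/(1+\kappa)$, where $\kappa=zc^{-1}\ell^{-\beta}(\ell^2+|\xi|^2)^{\beta/2}$ and $\ell=\ell(z)$. Since $\kappa\in\Sigma_n$, we have $|1+\kappa|\ge\cos\frac1{2n}$ and $1+|\kappa|\le C|1+\kappa|$.

Because $|z|\ell^{-\beta}=\max\{1,|z|\}$, we also have $(1+|\xi|)^\beta\le C(1+|\kappa|)$ and

$$|\partial^\nu\kappa|\le C\max\{1,|z|\}(\ell^2+|\xi|^2)^{(\beta-|\nu|)/2}\le C(1+|\kappa|).$$

For the last step, the middle expression is at most $C|\kappa|$ if $\ell^2+|\xi|^2\ge1$. Otherwise $|z|<1$, and it is at most $C$ because $|\nu|<\beta$. The chain rule now gives (D.2).

By (D.2), the kernels are bounded in $L^2((1+|y|)^{2d}dy)$, and their Fourier transforms have uniformly small $L^2$ tails. The Kolmogorov–Riesz criterion makes them precompact in $L^2$. The weighted bound gives uniformly small $L^1$ tails, so they are also precompact in $L^1$. ∎

**Lemma D.2.** *Let $g_1,\dots,g_n\in\mathcal G_n$, and let $B_1,\dots,B_n$ be real $d\times d$ matrices with $B_n=I$. The image $\mu$ of the complex measure $\prod_jg_j(y_j)\,dy_j$ under $(y_j)\mapsto\sum_jB_jy_j$ has a density of $L^1$ norm at most $Cn^{2d}$.*

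**Proof.** By continuity in $L^1$, we may assume that each $g_j$ is a frozen kernel. The matrix $\sum_jB_jB_j^\top$ is positive definite. Multiplying every $B_j$ on the left by its inverse square root preserves the total variation and absolute continuity of $\mu$. We may therefore assume $\sum_jB_jB_j^\top=I$ in place of $B_n=I$.

Each $B_j$ now has operator norm at most one, and for every $\xi$ some $j$ satisfies $|B_j^\top\xi|\ge|\xi|/\sqrt n$. We have $\hat\mu(\xi)=\prod_j\hat g_j(B_j^\top\xi)$. A derivative of order at most $d$ is a sum of at most $n^d$ products, each with at most $d$ differentiated factors.

Apply the second bound in (D.2) to those factors and to the factor with the largest $|B_j^\top\xi|$. Apply the first bound to all the others. Since $\sec^n\frac1{2n}\le2$,

$$|\partial^\nu\hat\mu(\xi)|\le Cn^d(1+|\xi|/\sqrt n)^{-\beta}\qquad(|\nu|\le d).$$

Thus $\|\hat\mu\|_{H^d}\le Cn^{d+d/4}$, and (D.1) finishes the proof. ∎

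**Lemma D.3.** *For all sufficiently small $h$, $\|H(z)\|\le C$ on $\Sigma_1$.*

**Proof.** Evaluate (A.1) at $x$ with $c=\rho(x,a)$. If $\omega_\rho$ is the modulus of continuity of $\rho$, this gives

$$\|v\|\le C\|u\|+\epsilon(h)(\|u\|+\|v\|),\qquad \epsilon(h)=\rho_-^{-1}\sup_{g\in\mathcal G_1}\int|g(y)|\,\omega_\rho(h|y|)\,dy.$$

Compactness of $\mathcal G_1$ implies $\epsilon(h)\to0$. It suffices to take $\epsilon(h)\le1/2$. ∎

**Lemma D.4.** *Fix actions $a_j$, $C^1$ maps $T_j$ and continuous functions $m_j\ge0$, for $1\le j\le n$. Put $U_jv=(m_jv)\circ T_j$. Let $h^i\to0$, $z^i\in\Sigma_n$, $x^i\to x_0$ and $\|v^i\|\le1$. With $x_j=T_j(x_{j-1})$,*

$$\limsup_i\big|H_{a_1}(z^i)U_1\cdots H_{a_n}(z^i)U_nv^i(x^i)\big|\le Cn^{2d}\prod_{j=1}^nm_j(x_j).$$

**Proof.** Pass to a subsequence attaining the limit superior. Let $s^i=h^i\ell(z^i)\to0$, $x_0^i=x^i$ and $x_j^i=T_j(x_{j-1}^i)$. Define, backwards in $j$,

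$$p_n^i=U_nv^i,\qquad q_j^i=H_{a_j}(z^i)p_j^i,\qquad p_{j-1}^i=U_{j-1}q_j^i.$$

These functions are uniformly bounded by Lemma D.3. Rescale them by setting $\tilde p_j^i(y)=p_j^i(x_{j-1}^i+s^iy)$, and likewise for $\tilde q_j^i$.

Put $c_j=\rho(x_{j-1},a_j)$. After passing to a further subsequence, $g_{z^i,c_j}\to g_j\in\mathcal G_n$ in $L^1$, and $\tilde p_n^i\to p_n$ weak-* in $L^\infty(\mathbb R^d)$. Continuity of $m_n\circ T_n$ gives $|p_n|\le m_n(x_n)$ almost everywhere.

Suppose that $\tilde p_j^i\to p_j$ weak-*. In the rescaled variable, (A.1) reads

$$\tilde q_j^i=g_{z^i,c_j}*\Big[\tilde p_j^i+\big(\rho(x_{j-1}^i+s^i\,\cdot\,,a_j)/c_j-1\big)(\tilde p_j^i-\tilde q_j^i)\Big].$$

The bracket is bounded and tends weak-* to $p_j$. Convolution with a fixed $L^1$ function turns such a sequence into an equicontinuous, pointwise convergent one. Since $g_{z^i,c_j}\to g_j$ in $L^1$, it follows that $\tilde q_j^i\to g_j*p_j$ locally uniformly.

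Let $J_j=DT_j(x_{j-1})$. Since the maps are $C^1$,

$$T_j(x_{j-1}^i+s^iy)=x_j^i+s^i(J_jy+o(1))$$

locally uniformly in $y$. Therefore, for $j\ge2$, the functions $\tilde p_{j-1}^i$ converge locally uniformly, and so weak-*, to

$$p_{j-1}=m_{j-1}(x_{j-1})\,(g_j*p_j)\circ J_{j-1}.$$

By induction, the quantity of interest $\tilde q_1^i(0)$ tends to

$$\prod_{j<n}m_j(x_j)\int p_n\Big(-\sum_jB_jy_j\Big)\prod_jg_j(y_j)\,dy_j,$$

where $B_j=J_{n-1}\cdots J_j$ and $B_n=I$. Lemma D.2 gives the bound. ∎

## E Ties

### E.1 Ties Are Rare

**Proof of Theorem 3.3.** Let $k=\lfloor d/\alpha\rfloor+1$. The occupancy measure of a policy started at $x$ is $\sum_j\gamma^j\operatorname{Law}(x_j,a_j)$. The value $V^\star_\theta(x)$ is the maximum of $\int r\,d\mu$ over occupancy measures $\mu$, and optimal policies attain it. Let $\mathcal O_\theta(x)$ be the convex hull of their occupancy measures.

*Almost surely, $\dim\mathcal O_\theta(x)<k$ for all $x$.* Suppose that the affine dimension is at least $k$. The $\varphi_i$ separate measures, so there is a set $\mathcal I$ of $k$ indices such that the image of $\mathcal O_\theta(x)$ under $\mu\mapsto(\int\varphi_i\,d\mu)_{i\in\mathcal I}$ contains a closed ball in $\mathbb R^k$. We may take its center $y$ and radius $\epsilon$ rational. For every $\theta'$ in the coefficient box that agrees with $\theta$ off $\mathcal I$,

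$$V^\star_{\theta'}(x)\ge V^\star_\theta(x)+\langle y,\theta'-\theta\rangle+\epsilon|\theta'-\theta|.\tag{E.1}$$

Fix $\mathcal I,y,\epsilon$, and let $\mathcal E$ be the set of $\theta$ for which some $x$ has property (E.1). By continuity and compactness, $\mathcal E$ is closed in the product topology.

Suppose that $\theta,\theta'\in\mathcal E$ agree off $\mathcal I$ and have witnesses $x,x'$. Adding their two inequalities and using (2.4) gives

$$2\epsilon|\theta-\theta'|\le V^\star_{\theta'}(x)-V^\star_{\theta'}(x')+V^\star_\theta(x')-V^\star_\theta(x)=O(|x-x'|^\alpha).$$

Each $k$-dimensional section of $\mathcal E$ can thus be covered by $O(s^{-d})$ sets of diameter $O(s^\alpha)$, for any small $s$. Since $\alpha k>d$, the section is null. Fubini's theorem and a countable union over $\mathcal I,y,\epsilon$ prove the claim.

For a fixed $x$, the same argument with one index gives sections containing at most one point. Hence, almost surely, $\dim\mathcal O_\theta(x)=0$ at each of the countably many periodic states.

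*Ties contribute dimensions.* Let $\bar\mu$ be the state occupancy measure, from $x$, of the policy that is uniform on optimal actions. Suppose that $E_1,\dots,E_m$ are disjoint Borel sets of ties with $\bar\mu(E_i)>0$. After shrinking them, we may assume that the set of optimal actions is constant on each $E_i$. Choose an optimal action $a_i$ there.

For $p\in(0,1)^m$, modify the policy on $E_i$ to play $a_i$ with probability $p_i$, and otherwise to choose uniformly among the remaining optimal actions. Its occupancy measure $\mu_p\in\mathcal O_\theta(x)$ has state marginal equivalent to $\bar\mu$, and

$$\mu_p(E_i\times\{a_i\})/\mu_p(E_i\times\mathcal A)=p_i.$$

These ratios define a smooth map on an open subset of the affine hull of $\mathcal O_\theta(x)$, and its image contains $(0,1)^m$. Therefore $m\le\dim\mathcal O_\theta(x)$.

*Conclusion.* On the almost sure event above, the restriction of $\bar\mu$ to the ties is supported on at most $k-1$ points, for every $x$. Taking $E_1=\{x\}$ shows that no periodic state is a tie. By the Markov property, each of those $k-1$ points is almost surely visited at most once. Every optimal policy has finite-horizon laws that are absolutely continuous with respect to those of the uniform optimal policy. Thus $D_n\le k-1\le d/\alpha$. ∎

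### E.2 Recurrent Ties Destabilize

**Proof of Theorem 3.4.** It suffices to treat $d=1$. In higher dimensions we let the problem depend only on the first coordinate, since functions of that coordinate evolve by the one-dimensional equation with the same $\beta$. With uniform sampling we may rescale time so that $A=K$.

*The construction.* For $0<z\le1$, the smoother $H(z)$ is convolution with $g_{z,1}$ at scale $s=hz^{1/\beta}$. By Lemma D.1 and pointwise convergence of Fourier transforms, $g_{z,1}\to g_0$ in $L^1$ as $z\downarrow0$, where $\hat g_0(\xi)=1/(1+|\xi|^\beta)$.

The function $g_0$ is real and even, with integral one. It is not nonnegative, since $\hat g_0(\xi)=1-o(\xi^2)$ would make it a probability density with zero variance. Hence $\int(g_0)_+>1$. Take any $\gamma<1$ with $\gamma^2\int(g_0)_+>1$. Choose a finite union $I$ of compact intervals avoiding zero such that $\gamma^2\int_Ig_0>1$.

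Put $s_j=2^{-j^2}$ and define closed subsets of the circle

$$X_1=\{0\}\cup\bigcup_{j\ge j_0}s_jI,\qquad X_3=[\tfrac38,\tfrac58],\qquad X_2=\overline{\mathbb T\setminus(X_1\cup X_3)},$$

with $j_0$ so large that $X_1\subset(-\frac18,\frac18)$. Let $r(\cdot,a)\le0$ be smooth with zero set $X_a$, and let

$$T_1\equiv\tfrac12,\qquad T_2\equiv\tfrac14,\qquad T_3(x)=x+\tfrac12.$$

Then $V^\star=0$ and $Q^\star=r$. The ties form a countable set that excludes $\frac14$ and $\frac12$. The optimal orbit $0\to\frac12\to0$ meets a tie at every second step.

*Linearization.* Write $\zeta_a=\zeta(\cdot,a)$, and define $v_\zeta=\sum_a\mathbf 1_{X_a}\zeta_a$ off the ties. There,

$$\big|\max_a(r(\cdot,a)+\zeta_a)-v_\zeta\big|\le2\|\zeta\|\,\mathbf 1_{\Delta^{(2)}\le2\|\zeta\|}.$$

This difference has $L^1$ norm $o(\|\zeta\|)$, and it vanishes at $\frac14$ and $\frac12$ for small $\zeta$. Since $K$ maps $L^1$ boundedly into $C(\mathbb T)$, the error satisfies

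$$\dot\zeta=\mathcal L\zeta+o(\|\zeta\|),\qquad(\mathcal L\zeta)_a=K[\gamma v_\zeta\circ T_a-\zeta_a].$$

The operator $\mathcal L$ is compact.

*A positive eigenvalue.* The equation $\mathcal L\zeta=z\zeta$ is equivalent to $\zeta_a=\gamma H(z)[v_\zeta\circ T_a]$ for all $a$. Take $\zeta_1\equiv1$ and $\zeta_2\equiv0$. The equation for $a=2$ then holds, and the other two become

$$\zeta_3=\gamma H(z)\big[(\mathbf 1_{X_1}+\mathbf 1_{X_3}\zeta_3)(\cdot+\tfrac12)\big],\qquad \Theta(z):=\frac{\gamma\,\zeta_3(1/2)}{1+z}=1.$$

The sets $X_3$ and $X_3+\frac12$ are at distance $\frac14$. So in the first equation, restricted to $X_3$, the operator acting on $\zeta_3$ has norm $o(1)$ as $z\downarrow0$. A Neumann series gives a bounded solution, continuous in small $z>0$, with

$$\Theta(z)=\gamma^2\int g_0(y)\,\mathbf 1_{X_1}(sy)\,dy+o(1),\qquad s=hz^{1/\beta}.$$

Along $s=s_j$ this tends to $\gamma^2\int_Ig_0>1$. Along $s=\sqrt{s_js_{j+1}}$ it tends to zero. Thus, for every $h>0$, some $z>0$ satisfies $\Theta(z)=1$ and is an eigenvalue of $\mathcal L$.

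*Instability.* Since $\mathcal L$ is compact, there is a strip $0<\sigma_-\le\operatorname{Re}z\le\sigma_+$, with $\sigma_-<\sigma_+$, that contains no spectrum and has spectrum to its right. Split $\zeta=\zeta_++\zeta_-$ accordingly. Choose equivalent norms in which $e^{t\mathcal L}$ expands $\zeta_+$ by at least $e^{\sigma_+t}$ and $\zeta_-$ by at most $e^{\sigma_-t}$.

In a fixed small neighborhood of zero, the right derivative of $\|\zeta_+\|-\|\zeta_-\|$ is at least

$$\sigma_+\|\zeta_+\|-\sigma_-\|\zeta_-\|-o(\|\zeta\|)\ge\tfrac12(\sigma_++\sigma_-)\big(\|\zeta_+\|-\|\zeta_-\|\big).$$

Every solution starting with $\|\zeta_+\|>\|\zeta_-\|$, however small, therefore leaves that neighborhood. ∎
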